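# Precision Limits of Non-Progressive Models for Influence Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous-time non-progressive (CNP) model of Lou, Bhagat, Lakshmanan and Vaswani, nodes activate and deactivate repeatedly, and the spread is their expected total active time. We ask how accurately the rates of this model must be known. Consider undirected networks with unit deactivation rates and a common activation rate $\lambda$, that is, the classical contact process. Fix a compact interval of positive rates below the critical rate of the integer line. We construct trees on at most $n$ nodes where a change of $\exp(-\Omega(\sqrt{n/\log n}))$ in $\lambda$, inside this interval, multiplies the mean extinction time by $\exp(\Omega(\sqrt{n\log n}))$. The spread jumps by the same factor for all horizons beyond $\exp(C\sqrt{n\log n})$. The exponent $1/2$ is optimal: on every connected graph, doubling the mean extinction time takes a change of at least $\exp(-O(\sqrt n\log n))$. For unrestricted rates, the smallest such relative change is $2^{-\Theta(n)}$. We deduce unconditional limits on rounding, learning and seed selection over long horizons.

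## 1 Introduction

Models of influence propagation are used to forecast the reach of a campaign and to choose its seeds [10]. Their parameters are never known exactly. For the progressive independent cascade (IC) model this is a mild problem. On $n$ nodes, multiplying every edge probability by at most $1+\delta$ multiplies the spread by at most $(1+\delta)^n$ [6]. Thus $O(\log n)$ significant digits are enough.

Lou et al. [12] proposed the CNP model for settings in which users lose interest and later regain it. They learn its rates from an action log, and simulate it with a sampler that keeps a fixed number of binary digits of each rate. They also show that the expected total active time is monotone and submodular, so that greedy seed selection gives a $(1-1/e)$-approximation. That guarantee refers to the rates given to the algorithm. Can it be strengthened to tolerate small errors in the rates, as it can for IC?

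The bound for IC holds because a node is reached along a path of fewer than $n$ edges. In the CNP model a path can return to the same edge many times. Our first challenge is to turn this reuse into sensitivity. We show that a network can use a smaller network as a relay again and again, on a slower time scale. Each such round halves the change of parameter to which the network responds.

A second challenge is to find out where this stops. The process has $2^n$ states, so general perturbation bounds allow a sensitivity exponential in $n$. We show that this is the truth for unrestricted rates. For uniform rates on undirected graphs, the truth is exponential in $n^{1/2+o(1)}$.

Our contributions are as follows.

- We construct undirected trees with uniform rates on which a change of $\exp(-\Omega(\sqrt{n/\log n}))$ in $\lambda$ multiplies the long-horizon spread by $\exp(\Omega(\sqrt{n\log n}))$. This can be done in any interval of rates below the critical rate of the line. With unrestricted rates, a relative change of $2^{-n/6+O(\log n)}$ at a single node multiplies the long-horizon spread by $2^n$ (Section 4).
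- We prove upper bounds for the infinite-horizon spread and the mean extinction time. They match the first construction up to logarithmic factors in the exponent, and the second up to a constant factor in the exponent (Section 5).
- We derive worst-case lower bounds on the number of digits a sampler needs and on the length of a training log. We also show that near-optimal seeds cannot be chosen from approximate rates (Section 6).

Section 2 reviews related work, Section 3 fixes notation, and Section 7 concludes. The estimates for stars and lines are proved in the appendix.

## 2 Related Work

Chen et al. [6] and He and Kempe [7] study influence maximization with uncertain parameters in progressive models. Besides the bound quoted above, [6] gives IC instances in which an additive uncertainty of order $1/n$ defeats every seed set. Our instances are defeated by a relative uncertainty smaller than every inverse polynomial, which their bound rules out for IC.

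With uniform rates, the CNP model is the contact process, or SIS epidemic [11]. Schapira and Valesin [16] bound its extinction time on general graphs when $\lambda$ exceeds the critical rate of the line. Our examples lie below that rate. The constructions closest to ours are for infinite trees. Szabó and Valesin [17] join stars by long lines so that removing one edge turns survival into extinction. Bethuelsen et al. [3] build graphs with a prescribed critical rate. We borrow the use of stars as stores and of lines as weak connections. Our question, however, is the width of the transition on a finite graph. We know of no earlier family of finite graphs on which this width is superpolynomially small. For percolation, Janson and Warnke [8] study the width through a logarithmic derivative, as we do.

That a star stores activity for a long time goes back to Pemantle [15] and Berger et al. [2]. Jo [9] found the exact asymptotics of its mean extinction time at a fixed rate. We need only polynomial accuracy, but uniformly in the rate and with lines attached, so we give a direct proof.

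Recursive amplification is due to Moore and Shannon [13]; see also Valiant [18]. Their constructions use several copies of the previous level, so the size is multiplied in each round. Ours keeps one copy and reuses it over time. Our upper bound for unrestricted rates is a standard perturbation estimate of the kind proved by O'Cinneide [14]. The upper bound for uniform rates needs a different argument. One of its steps counts near misses between cascades, in the spirit of Aizenman, Kesten and Newman [1].

## 3 The CNP Model

### 3.1 Model description

A *network* is a finite directed graph $(V,E)$ with an activation rate on each edge and a positive deactivation rate on each node. An active node activates each out-neighbor at the rate of the edge, and deactivates at its own rate. A network is *undirected* if each edge has the same rate in both directions. It is *uniform* if it is undirected, all deactivation rates are $1$, and all activation rates equal $\lambda$. For undirected networks, $|E|$ counts unordered pairs.

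Let $\xi_t^A$ be the set of nodes active at time $t$ when the seed set is $A$. The spread over a horizon $T\le\infty$ is
$$\sigma_T(A)=\mathbb E\int_0^T|\xi^A_t|\,dt .$$
The *mean extinction time* $L$ is the expected time until $\xi_t^V$ is empty. We write $\sigma_T(A,x)$ and $L(x)$ to show dependence on a parameter $x$.

### 3.2 Possible worlds

A possible world consists of independent Poisson processes of *arrows* on the directed edges and *marks* on the nodes, at the given rates. A *path* moves forward in time, may follow arrows, and may not pass through a mark. Then $v\in\xi_t^A$ exactly when a path leads from $A$ at time $0$ to $v$ at time $t$. We use three known facts.

**Property 1** (Additivity [12, Lemma 1]). *In every world, $\xi_t^{A\cup B}=\xi_t^A\cup\xi_t^B$.*

**Property 2** (Harris inequality; see [4, 11]). *Events that are preserved by deleting arrows and adding marks are positively correlated.*

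**Property 3** (Subcritical decay [4, 11]). *Let $\lambda_c\ge1$ be the critical rate of the uniform process on $\mathbb Z$. For each $\lambda<\lambda_c$ there are $c,C>0$ such that $\Pr[\xi_t^{\{0\}}\neq\emptyset]\le Ce^{-ct}$ on $\mathbb Z$.*

A network *dies within* time $s$ if no path spans $[0,s]$. If this has probability $\pi$, then the network dies within $js$ with probability at least $1-(1-\pi)^j$, and $L\le s/\pi$.

Throughout, $I$ is a fixed compact interval of positive length. The letters $c,C$ denote positive constants that depend only on $I$ and may change from line to line.

## 4 Amplifying a Small Change

We treat two settings together. In the *uniform setting* the parameter $x$ is $\lambda$. In the *weighted setting* one node has deactivation rate $1/x$, and we choose all other rates freely. In both, raising $x$ only adds arrows or removes marks.

The idea is to connect six long-lived cells, through weak links, to one node of a network $H$. The cells reactivate each other through $H$, at a rate proportional to the lifetime of $H$. They die out only if all six fail at about the same time. The new lifetime therefore varies roughly as the fifth power of the old one.

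### 4.1 Links and cells

Fix a large integer $K$, the *slack*. In the uniform setting, a *tail* is a line of $N$ nodes attached by an edge at one end, where $N$ is chosen later. In the weighted setting, tails are empty.

**Links.** A *link* is a line between two end nodes whose interior is no longer than a tail. A *crossing* is a path that leaves one end by an arrow, stays in the interior, and enters the other end by an arrow. Crossings with the same first and last arrows are counted once. The link has *strength* $a$ at $x$ if the following hold in each direction.

- (L1) The expected number of crossings departing per unit time is at most $a$.
- (L2) A time interval of length $s\in[K^{-200}/a,\,1/a]$ contains a crossing with probability at least $as/K$.

**Cells.** A *cell* is a tree with a distinguished node, its *port*, and an upward-closed family of *healthy* states. It has *lifetime* $\Lambda$ at $x$ if the following hold for all $s\in[\Lambda K^{-200},\Lambda K^{-2}]$.

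- (C1) With seven tails attached to its port, the cell dies within $s$ with probability at least $s/(K\Lambda)$.
- (C2) From any healthy state, the isolated cell is unhealthy at time $s$ with probability at most $Ks/\Lambda$.
- (C3) From any healthy state, the isolated cell has its port active at time $s$ with probability at least $1/K$. From its port alone, it is healthy at time $s$ with probability at least $1/K$.

Conditions (L1) and (C1) remain true when $x$ is lowered. Using (C1) in $K^3$ successive intervals, and both parts of (C3), gives the following.

(∗) *A cell with its tails dies within $K\Lambda$ with probability at least $1/2$. Started from its port, a cell has its port active at any given time in $[\Lambda/(2K^2),\Lambda/K^2]$ with probability at least $K^{-2}$.*

**Example 1.** In the weighted setting, an edge of rate $a$ is a link of strength $a$, and its crossings are single arrows. A node with deactivation rate $1/\Lambda$ is a cell of lifetime $\Lambda$, healthy when it is active.

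In the uniform setting we use lines and stars. Put $\theta=\lambda/(1+\lambda)$ and $\Lambda_m(\lambda)=(1-\theta^2)^{-m}$.

**Lemma 1.** *Let $I\subset(0,\lambda_c)$. There is an integer $C_1$ such that the following holds for all large $N$, all $K\ge N^{C_1}$, all $\lambda\in I$, and all $\Lambda,1/a\in[K^{C_1},e^{N/C_1}]$.*

*(a) Some line with at most $N$ interior nodes is a link of strength $a$.*

*(b) If $\Lambda_{m-1}(\lambda)<\Lambda\le\Lambda_m(\lambda)$, then $m\le N$, and the star with $m$ leaves is a cell of lifetime $\Lambda$ with its center as port.*

The proof is in the appendix.

### 4.2 One round of amplification

For a tree $H$ with root $r$, let $H^+$ be $H$ with six tails attached to $r$. We call $(H,r,[x_-,x_+],t)$ a *$K$-stage* if the following hold.

- (S1) At $x_-$, $H^+$ dies within $tK^{-140}$ with probability at least $1/2$.
- (S2) At $x_+$, the process on $H$ satisfies $\Pr[r\in\xi_s^{\{r\}}]\ge K^{-3}$ for all $s\in[t,2t]$.
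- (S3) At $x_+$, $H^+$ dies within $tK^{50}$ with probability at least $1/2$.

**Lemma 2.** *Let $K$ exceed a suitable absolute constant, and let $(H,r,[x_-,x_+],t)$ be a $K$-stage. Suppose that at every $x\in[x_-,x_+]$ there are links and cells with slack $K$ for all $1/a,\Lambda\in[t,tK^{240}]$. Then adding six links and six cells gives a $K$-stage $(H',r',[x'_-,x'_+],t')$ that is also a $K^2$-stage. Its interval is one half of $[x_-,x_+]$, and $tK^{399}\le t'\le tK^{523}$.*

*Proof.* Put $u=tK^{51}$ and $a=1/(Ku)$. Attach to $r$ six copies of a link that has strength $a$ at $x_+$. Their far ends $p_1,\dots,p_6$ will be the ports of the cells. The *hub* is $H$ together with the interiors of the links, so it is a subnetwork of $H^+$.

A *transit* is a path that leaves one port, stays in the hub, and enters a different port. Let $\varphi(x)$ be the probability that a transit from $p_1$ to $p_2$ departs during $[0,u]$. By symmetry this is the same for all 30 ordered pairs of ports. By (L1), $\varphi(x)\le au=1/K$ for $x\le x_+$.

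**Transits at $x_+$.** Link 1 is crossed inward during $[0,u]$ with probability at least $au/K$. Let $s$ be the first arrival time of such a crossing. Link 2 is crossed outward during $[s+t,s+2t]$ with probability at least $at/K$. Both events depend only on the links. By (S2), $H$ joins the arrival to the first such departure with probability at least $K^{-3}$. Hence
$$\varphi(x_+)\ge a^2utK^{-5}=K^{-58}.$$

**Transits at $x_-$.** Cut time into blocks of length $tK^{-140}$. A transit from $p_1$ to $p_2$ begins with a crossing of link 1 that arrives in some block $b$. It ends with a crossing of link 2 that departs in some block $b'\ge b$. Each block strictly between them is spanned by a path in the hub.

For fixed $b,b'$ these events are independent, since they involve different links or disjoint times. Summed over $b$, the probabilities of the first event total at most $au$. By (L1) and (S1),
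$$\varphi(x_-)\le au\cdot atK^{-140}\Big(1+\sum_{j\ge0}2^{-j}\Big)\le K^{-192}.$$

**Halving the interval.** If $\varphi\ge K^{-125}$ at the midpoint, keep the lower half. Otherwise keep the upper half. In both cases the new endpoints satisfy
$$\varphi_+:=\varphi(x'_+)\ge K^{-125},\qquad \varphi(x'_-)\le K^{-67}\varphi_+ .$$
Define
$$w=\frac{u}{K\varphi_+}\in[u,uK^{124}],\qquad \Lambda=K^{64}w,\qquad t'=K^{348}w .$$
At each $p_i$ place a cell that has lifetime $\Lambda$ at $x'_+$. This gives $H'$, with root $r'=p_1$. The stated bounds on $t'$ hold. Since $K^{64}\le\Lambda/u\le K^{188}$, conditions (C1)–(C3) apply to all times in $[u,5u]$.

**Extinction.** Let $G_i$ consist of the hub and cell $i$, joined by link $i$. For $i=1$, include also the six new tails at $r'$. Then $G_i$ dies within $u$ if three events occur:

- no crossing of link $i$ departs during $[0,u]$;
- the hub dies within $u$;
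- cell $i$, with the interior of link $i$ and any new tails, dies within $u$.

Indeed, a spanning path that does not cross link $i$ lies in one of the last two subnetworks. For $x\le x'_+$, these events have probabilities at least $1/2$, $1/2$ and $u/(K\Lambda)$. By Property 2,
$$\Pr[G_i\text{ dies within }u]\ge \frac{u}{4K\Lambda}.\tag{1}$$
A path in $H'^+$ that contains no transit visits at most one port, so it lies in some $G_i$. Thus $H'^+$ dies within $s$ if no transit departs during $[0,s]$ and every $G_i$ dies within $s$.

At $x'_-$, take $s=K^{67}w=K^3\Lambda$. A transit departs with probability at most $30\lceil s/u\rceil\varphi(x'_-)\le60/K$. By (1), each $G_i$ survives with probability at most $e^{-K^2/8}$. So $H'^+$ dies within $s=t'K^{-281}$ with probability at least $1/2$. This is (S1) for both $K$ and $K^2$.

At $x'_+$, take $s=w$. A transit again departs with probability at most $60/K$. By (1), each $G_i$ dies with probability at least $1-\exp(-K^{-65}/8)\ge K^{-66}$. By Property 2, $H'^+$ dies within $w$ with probability at least $K^{-396}/2$. It therefore dies within $K^{397}w=t'K^{49}$ with probability at least $1/2$. This gives (S3).

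**Survival.** We work at $x'_+$ and observe $H'$ in steps of length $4u$. Suppose that cell $i$ is healthy at the start of a step and cell $j$ is not. A transit from $p_i$ to $p_j$ departs during $[u,2u]$ with probability $\varphi_+$. By (S3) for $H$, a path in the hub spans $[2u,3u]$ with probability at most $2^{-K}\le\varphi_+/2$. So with probability at least $\varphi_+/2$, some such transit arrives by time $3u$.

Choose one of these transits without looking at the cells. By (C3) for cells $i$ and $j$, with conditional probability at least $K^{-2}$, $p_i$ is active at its departure and cell $j$ is healthy at time $4u$. Thus cell $j$ becomes healthy with probability at least
$$p:=\frac{\varphi_+}{2K^2}=\frac{u}{2K^3w}.$$

Say that a healthy cell *fails* if, run in isolation, it is unhealthy at the end of the step. Given the current state, failures are independent. By (C2), each has probability at most $q:=4Ku/\Lambda=8K^{-60}p$. Put $z=K^{-58}$, so that $q/z\le p/K$. The number $F$ of failures satisfies
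$$\mathbb E z^{-F}\le(1+q/z)^6\le1+12p/K .$$

Let $X_b$ be the number of healthy cells after $b$ steps. If $1\le X_b\le5$, fix an unhealthy cell and let $U$ indicate that it becomes healthy. Then $X_{b+1}\ge X_b-F+U$ and $z^{-F+U}\le z^{-F}-(1-z)U$. If $X_b=6$, we use only $X_{b+1}\ge6-F$. In both cases,
$$\mathbb E\big[z^{X_{b+1}}\mid\text{past}\big]\le(1-p/2)z^{X_b}+pz^6\qquad\text{when }X_b\ge1.\tag{2}$$
Suppose $X_0\ge1$, and let $\zeta$ be the first $b$ with $X_b=0$. From (2),
$$\Pr[\zeta\le b]\le\mathbb Ez^{X_{b\wedge\zeta}}\le z+bpz^6,$$
$$\Pr[\zeta>b,\ X_b\le5]\le z^{-5}\,\mathbb E[z^{X_b};\zeta>b]\le z^{-4}e^{-pb/2}+2z .$$
If $t'/(8u)\le b\le t'/(2u)$, then $z^{-6}/(16K^3)\le pb\le z^{-6}/(4K^3)$. For such $b$, the two bounds give $\Pr[X_b=6]\ge1/2$.

Now start from $\{r'\}$ and fix $s\in[t',2t']$. After one step, cell 1 is healthy with probability at least $1/K$. Run further steps until the time remaining before $s$ lies in $[u,5u)$. Their number is in the range above, so cell 1 is then healthy with conditional probability at least $1/2$. By (C3), $r'$ is active at time $s$ with overall probability at least $1/(2K^2)$. This gives (S2). Finally, (S2) and (S3) for $K$ imply the same conditions for $K^2$. ∎

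### 4.3 Sensitive trees

A $K$-stage on at most $n$ nodes satisfies
$$L(x_-)\le2tK^{-140},\qquad \sigma_\infty(V,x_-)\le2ntK^{-140},\qquad \min\{L(x_+),\sigma_{2t}(\{r\},x_+)\}\ge tK^{-3}.\tag{3}$$
We first apply Lemma 2 with a fixed slack to shrink the interval. We then apply it a few more times, squaring the slack each time, to widen the gap in (3).

**Theorem 1.** *Let $I\subset(0,\lambda_c)$. For every large $n$ there are a tree on at most $n$ nodes, a node $r$, and rates $\lambda<\lambda'$ in $I$ with*
$$\lambda'-\lambda\le e^{-c\sqrt{n/\log n}},$$
*such that the uniform process satisfies*
$$L(\lambda')\ge e^{c\sqrt{n\log n}}L(\lambda),\qquad \sigma_T(\{r\},\lambda')\ge e^{c\sqrt{n\log n}}\,\sigma_\infty(V,\lambda)$$
*for all $T\ge e^{C\sqrt{n\log n}}$.*

*Proof.* Let $D$ be a large integer. Put $N=\lceil C_2D\log D\rceil$ and $K_0=N^{C_1}$, where $C_2$ is chosen below.

Let $[x_-,x_+]=I$ and $t=K_0^{2C_1D}$. Let $H$ be the star that is a cell of lifetime $\Lambda=2K_0^2t$ at $x_+$, with slack $K_0$, and let $m$ be its number of leaves. By (∗), conditions (S2) and (S3) hold. Since $I$ is fixed, $\Lambda^{c}\le\Lambda_m(x_-)\le\Lambda^{1-c}$. For large $D$, Lemma 1 therefore applies at $x_-$ with lifetime $\Lambda_m(x_-)$, and $K_0\Lambda_m(x_-)\le tK_0^{-140}$. So (∗) also gives (S1), and we have a $K_0$-stage.

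Apply Lemma 2 $D$ times with slack $K_0$. Then apply it $\lceil\log_2D\rceil$ more times, squaring the slack after each. The final slack $K$ lies in $[K_0^D,K_0^{2D}]$.

Every value of $t$, $\Lambda$ and $1/a$ that occurs lies between $K_0^{2C_1D}$ and $K_0^{C_3D}$, where $C_3$ depends only on $C_1$. The lower bound is at least $K^{C_1}$. The upper bound is at most $e^{N/C_1}$ if $C_2=2C_1^2C_3$ and $D$ is large. So Lemma 1 supplies all the links and cells.

The final tree has $O(DN)=O(D^2\log D)$ nodes. Its interval has length at most $|I|2^{-D}$, and both $\log K$ and $\log t$ are $\Theta(D\log D)$. Take $D=\lfloor c\sqrt{n/\log n}\rfloor$ and apply (3). ∎

**Theorem 2.** *For every large $n$ there is an undirected tree on at most $n$ nodes, with rates in $[2^{-Cn},1]$, that has the following property. Dividing the deactivation rate of one node by a factor of at most $1+2^{-n/6+O(\log n)}$ multiplies $L$ by at least $2^n$. The same holds for $\sigma_T(\{r\})$, for some node $r$ and all $T\ge2^{Cn}$. Here $C$ is an absolute constant.*

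*Proof.* Let $K_0$ be a large constant. A single node with deactivation rate $1/x$ is a $K_0$-stage with $[x_-,x_+]=[1,K_0^{150}]$ and $t=K_0^{145}$. Use the links and cells of Example 1, so that each round adds six nodes. Perform $\lfloor(n-1)/6\rfloor$ rounds, squaring the slack after each of the last $\lceil\log_2n\rceil$. The final slack is at least $K_0^n$, all time scales are $2^{O(n)}$, and $x_+/x_-\le1+2^{-n/6+O(\log n)}$. Apply (3). ∎

## 5 Limits of Amplification

### 5.1 Unrestricted rates

**Theorem 3.** *In any network on $n$ nodes, multiply each rate by a factor in $[(1+\delta)^{-1},1+\delta]$. Then $L$ and every $\sigma_\infty(A)$ change by a factor of at most $(1+\delta)^{2^{n+1}}$.*

*Proof.* The process is a Markov chain on $2^n$ states that is absorbed at $\emptyset$. Its transition rates are sums of rates of the network. By the all-minors matrix-tree theorem [5], the expected time spent in any nonempty state is a ratio of two polynomials in the transition rates. Both have nonnegative coefficients and degree less than $2^n$. Finally, $L$ and $\sigma_\infty(A)$ are nonnegative combinations of these expected times. ∎

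So Theorem 2 is optimal up to the constant in the exponent.

### 5.2 Uniform rates

Let $G$ be a connected undirected graph with $n\ge2$ nodes, and let $\lambda\in I\subset(0,\infty)$. Put
$$\kappa=\min\{\operatorname{diam}(G),\sqrt n\}.$$
We first show that at most $\kappa$ cascades can stay apart for long. By additivity, the process then behaves as if it had $n^{O(\kappa)}$ states.

**Lemma 3.** *There are a time $\tau\in[n^3,n^{C\kappa}]$ and a measure $\nu$ on subsets of $V$, of total mass at most $n^{C\kappa}$, such that $\Pr[\xi_\tau^A=B]\le\nu(B)$ for all $A,B$.*

*Proof.* We can cover $V$ by $R\le\kappa$ sets, each of diameter at most $d\le8\kappa$ in $G$. If $\operatorname{diam}(G)\le\sqrt n$, one set suffices. Otherwise take a maximal set of nodes at pairwise distances greater than $2\lceil\sqrt n\rceil$. The balls of radius $\lceil\sqrt n\rceil$ around them are disjoint and have at least $\sqrt n$ nodes each. The balls of twice that radius cover $V$.

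Let $\Gamma=n+2\lambda|E|$ be the total rate of arrows and marks. Consider a window of $Q$ slots, each of length $1/\Gamma$. Write $v\to v'$ if a path leads from $v$ at the start of the window to $v'$ at its end. Call the window *bad* if there are nodes $v_0,\dots,v_R$ and $v'_0,\dots,v'_R$ such that $v_i\to v'_j$ exactly when $i=j$.

Let $\Phi$ map the active set at the start of the window to the active set at its end. Given $A$, take a minimal $A'\subseteq A$ with $\Phi(A')=\Phi(A)$. By Property 1, each node of $A'$ reaches a node that no other node of $A'$ reaches. So unless the window is bad, $|A'|\le R$, and $\Phi$ takes at most $(n+1)^R$ values.

**Near misses.** A slot is a *near miss* for $(v,v')$ if it has no arrows or marks, $v\not\to v'$, and there are nodes $y,y'$ within distance $d$ such that:

- a path leads from $v$ at the start of the window to $y$ at the start of the slot;
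- a path leads from $y'$ at the end of the slot to $v'$ at the end of the window.

In a bad window every empty slot is a near miss for some pair, because two of the $R+1$ paths are then in the same set of the cover.

Fix $(v,v')$ and let $f$ be the indicator of $v\to v'$. Let $\mathcal A_b$ be the event that slot $b$ has no marks. Let $\mathcal O_b\subseteq\mathcal A_b$ be the event that it is empty, so $\Pr[\mathcal O_b]=1/e$. The variables
$$Y_b=\mathbf 1_{\mathcal A_b}/\Pr[\mathcal A_b]-\mathbf 1_{\mathcal O_b}/\Pr[\mathcal O_b]$$
are independent, with mean $0$ and variance at most $e$.

Adding arrows to an empty slot cannot lower $f$. If the slot is a near miss, adding Poisson arrows joins $y$ to $y'$, and so raises $f$, with probability at least
$$\eta:=\Pr[\operatorname{Poisson}(\lambda/\Gamma)\ge d]\ge n^{-C\kappa}.$$
Therefore
$$\mathbb E[fY_b]=\mathbb E[f\mid\mathcal A_b]-\mathbb E[f\mid\mathcal O_b]\ge\eta\Pr[\text{slot }b\text{ is a near miss for }(v,v')].$$
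By Cauchy–Schwarz, $\sum_b\mathbb E[fY_b]\le\sqrt{eQ}$. So the expected number of near misses over all pairs is at most $n^2\sqrt{eQ}/\eta$.

Take $Q=\lceil(30n^2/\eta)^2\rceil$. By Markov's inequality, there are at least $Q/4$ near misses with probability at most $1/4$. By Chebyshev's inequality, there are fewer than $Q/4$ empty slots with probability at most $1/4$. Hence the window is bad with probability at most $1/2$.

**Repetition.** Let $\tau=n^3\lceil Q/\Gamma\rceil$, so that $[0,\tau]$ contains $n$ disjoint windows. A composition of maps takes no more values than any one of them. Thus the map $A\mapsto\xi_\tau^A$ takes at most $(n+1)^R+2^n2^{-n}$ values in expectation. Let $\nu(B)$ be the probability that $B$ is one of these values. ∎

Next we show that for a chain dominated in this way, the value of a bounded superharmonic function cannot travel far.

**Lemma 4.** *Let $(X_b)$ be a finite Markov chain that is absorbed at step $\zeta$. Suppose its kernel satisfies $P(x,y)\le\nu(y)$, where $\nu$ has total mass $M$. Let $h$ take values in $[0,\bar h]$, where $\bar h\ge1$, and let $Ph\le h$. Then*
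$$\mathbb E\sum_{b<\zeta}|h(X_{b+1})-h(X_b)|\le1360\,M\bar h\log_2(2\bar h)+2\,\mathbb E\zeta .$$

*Proof.* Let $\Delta$ be the change in $h$ in one step from $x$, and let $d(x)=\mathbb E_x|\Delta|$. Call the step *large* if $|\Delta|\ge d(x)/2$. Large steps account for at least half of $d(x)$, so it suffices to bound their contribution and double it. Steps with $|\Delta|<1$ contribute at most $\mathbb E\zeta$.

Fix a power of two $g\in[1,\bar h]$ and consider large steps with $g\le|\Delta|<2g$. Such a step starts at a state $x$ with $d(x)<4g$. By Markov's inequality,
$$\nu\{y:|h(y)-h(x)|\le8g\}\ge\Pr\nolimits_x[|\Delta|\le8g]\ge1/2 .$$
Partition the real line into intervals of length $g/2$. Each real number is within $8g$ of at most 34 of them. So the values $h(x)$ at which these steps start lie in at most $68M$ intervals.

A step of size at least $g$ from $[y,y+g/2]$ crosses $[y+g/2,y+g]$ upward or $[y-g/2,y]$ downward. Apply Doob's upcrossing inequality to the supermartingale $h(X_b)$. The expected numbers of these crossings are at most $2\bar h/g$ and $2\bar h/g+1$. So scale $g$ contributes at most
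$$2g\cdot68M\cdot5\bar h/g=680M\bar h .$$
There are at most $\log_2(2\bar h)$ scales. ∎

**Theorem 4.** *Let $I\subset(0,\infty)$. For every connected uniform network on $n\ge2$ nodes, every $\lambda\in I$ and every seed set $A$,*
$$0\le\frac{\partial}{\partial\lambda}\sigma_\infty(A,\lambda)\le n^{C\kappa}\sigma_\infty(V,\lambda),\qquad 0\le\frac{\partial}{\partial\lambda}L(\lambda)\le n^{C\kappa}L(\lambda).$$

*Proof.* Let $\psi(A)$ be $|A|$ for the first claim and $\mathbf 1_{A\ne\emptyset}$ for the second. Put $h(A)=\mathbb E\int_0^\infty\psi(\xi_t^A)\,dt$, which is nondecreasing in $\lambda$. Put $\bar h=h(V)=\max h$. Then $1\le\bar h\le e^{Cn^2}$. The upper bound holds because a unit of time has no arrows, and a mark at every node, with probability at least $e^{-Cn^2}$.

Take $\tau$ from Lemma 3 at the given $\lambda$, and hold it fixed when differentiating. Let $P$ be the kernel of $X_b=\xi_{b\tau}$, and let $\zeta$ be its absorption step. Then $\mathbb E\zeta\le1+\bar h/\tau\le2\bar h$.

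With $h_0(A)=\mathbb E\int_0^\tau\psi(\xi^A_t)\,dt$, we have $h=h_0+Ph$. Differentiating in $\lambda$ and solving for $h'$ gives
$$h'(A)=\mathbb E_A\sum_{b<\zeta}(h_0'+P'h)(X_b).\tag{4}$$

Put $Z_0=2|E|\tau$. The number $\mathcal N$ of arrows in $[0,\tau]$ is Poisson with mean $\lambda Z_0\ge cn^3$. Put $Z=\mathcal N/\lambda-Z_0$. For any bounded function $F$ of the world on $[0,\tau]$, differentiating the Poisson density gives $\partial_\lambda\mathbb EF=\mathbb E[FZ]$. Hence $|h_0'|\le2n\tau Z_0$.

Let $\Delta=h(X_1)-h(A)$. Since $\mathbb EZ=0$,
$$|P'h(A)|=|\mathbb E_A[\Delta Z]|\le Z_0\,\mathbb E_A|\Delta|+\bar h\,\mathbb E[Z;Z>Z_0]\le Z_0\,\mathbb E_A|\Delta|+C .$$
The last step uses the Poisson tail bound $\mathbb E[Z;Z>Z_0]\le Ce^{-cn^3}$. Insert these estimates in (4) and apply Lemma 4 with $M\le n^{C\kappa}$:
$$h'(A)\le2\bar h(2n\tau Z_0+C)+Z_0(CMn^2\bar h+4\bar h)\le n^{C\kappa}\bar h .\qquad∎$$

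**The narrowest transition.** Fix $I\subset(0,\lambda_c)$. Let $\omega(n)$ be the infimum of $\lambda'-\lambda$ over connected graphs on at most $n$ nodes and rates in $I$ with $L(\lambda')\ge2L(\lambda)$. Theorems 1 and 4 give
$$e^{-C\sqrt n\log n}\le\omega(n)\le e^{-c\sqrt{n/\log n}},\qquad\text{so}\qquad\omega(n)=\exp\big(-n^{1/2+o(1)}\big).$$

## 6 Consequences for Influence Maximization

We return to the steps of [12]. Take the final stage in the proof of Theorem 1, with $I=[1/4,1/2]$ and any horizon $T\ge2t$. Recall that $D=\Theta(\sqrt{n/\log n})$ and $\log K=\Theta(\sqrt{n\log n})$. By (3), the spreads of $\{r\}$ at $\lambda$ and $\lambda'$ differ by a factor greater than $K^{136}$.

**Storing the rates.** The sampler of [12] keeps a fixed number of binary digits of each rate, and its time bound per event is linear in that number. Our interval $[\lambda,\lambda']$ is dyadic, of length at most $2^{-D}$. By continuity, the factor $K^{136}$ persists at a rate slightly below $\lambda'$. Truncating that rate to $D$ or fewer digits gives at most $\lambda$. Hence $\Omega(\sqrt{n/\log n})$ digits are needed to avoid underestimating the spread by this factor.

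Conversely, Property 1 gives $\sigma_\infty(V)\le n\max_v\sigma_\infty(\{v\})$. By Theorem 4, on connected uniform networks with $\lambda\in I$, $O(\kappa\log n+\log(1/\varepsilon))$ digits preserve every $\sigma_\infty(A)$ to within $\varepsilon$ times the spread of the best single seed. For networks of logarithmic diameter and constant $\varepsilon$, this is $O(\log^2n)$ digits.

**Learning the rates.** Suppose an estimator knows the tree and observes the process for total time $S$, with restarts of its choice. The worlds at $\lambda$ and $\lambda'$ can be coupled to agree throughout with probability at least $1-2nS(\lambda'-\lambda)$. Let $S\le2^D/(20n)$. Then at one of the two rates, the estimate of $\sigma_T(\{r\})$ is wrong by a factor of at least $K^{68}$ with probability at least $0.45$. This holds although only one number is unknown.

**Selecting seeds.** Add a disjoint star that is a cell of lifetime $tK^{-70}$ at $\lambda$, with slack $K$. Lemma 1 applies, because the last round multiplied $t$ by more than $K^{70}$. The star has $m\le N$ leaves and $m(\lambda'-\lambda)\le1$, so $\Lambda_m(\lambda')\le C\Lambda_m(\lambda)$. By (∗) and (3):

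- at $\lambda$, the center of the star has spread at least $tK^{-75}$, and every seed in the tree has spread at most $tK^{-139}$;
- at $\lambda'$, the root has spread at least $tK^{-3}$, and every seed in the star has spread at most $tK^{-67}$.

With a budget of one seed, every choice in this forest is therefore worse than the optimum by a factor of at least $K^{64}$ at one of the two rates. In particular, no constant approximation ratio survives an inverse-polynomial error in $\lambda$.

## 7 Conclusions

We asked whether the guarantees for the CNP model can be made to tolerate small errors in its rates. Over long horizons they cannot, even on undirected trees and forests with uniform rates. For the infinite horizon, the worst-case number of digits needed is $n^{1/2+o(1)}$ for uniform rates in a fixed interval below $\lambda_c$. For unrestricted rates it is $\Theta(n)$ significant digits, compared with $O(\log n)$ for IC.

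Our examples are worst-case constructions, and do not bear on the accuracy measured on real data in [12]. They also need long horizons, and this is unavoidable. By the coupling in Section 6, changing $\lambda$ by $\delta$ changes $\sigma_T$ by at most $2n|E|T^2\delta$. It remains open to close the logarithmic gap between Theorems 1 and 4, and to decide whether Theorem 1 holds for trees of bounded degree.

## Appendix

**Proof of Lemma 1.** We choose $C_1$ last, large compared with the other constants. By monotonicity, the constants in Property 3 are uniform over $I$. All times $s$ in (L2) and (C1)–(C3) are at least $K\ge N^{C_1}$.

**Lines.** Consider a line with $\ell$ interior nodes. Let $g_\ell(s)$ be the probability of a path, within the interior, from the first of them at time $0$ to the last at time $s$. The expected number of crossings per unit time in each direction is $a_\ell=\lambda^2\int_0^\infty g_\ell(s)\,ds$.

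Property 3 gives $g_\ell(s)\le Ce^{-cs}$. Also $g_\ell(s)\le\Pr[\operatorname{Poisson}(\lambda s)\ge\ell-1]$. Together these give $a_\ell\le Ce^{-c\ell}$. Extending a path by one edge in one unit of time gives $g_{\ell+1}(s+1)\ge c\,g_\ell(s)$, so $a_{\ell+1}\ge c\,a_\ell$.

Since $a_1=\lambda^2>a$, the least $\ell$ with $a_\ell\le a$ satisfies $a_\ell\ge ca$ and $\ell\le C\log(1/a)\le N$. This gives (L1). Times $s>N$ contribute at most half of $a_\ell$, so $g_\ell(s)\ge ca/N$ for some $s\le N$. Allow one unit of time at each end for the first and last arrows. An interval of length $N+2$ then contains a crossing with probability at least $ca/N$. Using disjoint such intervals, the probability in (L2) is at least $cas/N^2\ge as/K$.

**Stars: extinction.** Write $\rho=1-\theta=1/(1+\lambda)$. We have $\Lambda\le\Lambda_m\le C\Lambda$ and $m=\Theta(\log\Lambda)$, so $m\le N$.

Consider the first mark at the center after time $\log m$. With constant probability it comes within one unit of time. Even if the center were kept active until then, the leaves would be active at that moment independently, each with probability at most $\theta+1/m$. The star dies if each such leaf receives a mark before it sends an arrow. For each leaf this has probability $\rho$, so for all of them it has probability at least
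$$\big(1-\theta(\theta+1/m)\big)^m\ge c/\Lambda .$$
Given this event, those marks all come within a further time $\log m+1$ with probability at least $1/2$.

Let $W=C\log N$. By Properties 1 and 3, each isolated tail dies within $W$ with probability at least $1/2$. The seven attaching edges carry no arrows during $[0,W]$ with probability at least $N^{-C}$. So the star with its tails dies within $W$ with probability at least $N^{-C}/\Lambda$. Using $\lfloor s/W\rfloor$ disjoint intervals gives (C1).

**Stars: healthy states.** Let $j$ be the number of active leaves. Call a state healthy if $j\ge\epsilon m$, for a small constant $\epsilon>0$. Put $y=1/(1+\lambda/2)$. Let $\Psi=y^j$ when the center is active and $\Psi=4y^j$ when it is not.

Let $\mathcal G$ be the generator. When the center is inactive, $\mathcal G\Psi/\Psi=-\lambda j/4$. When it is active,
$$\mathcal G\Psi/\Psi=-\lambda(1-y)(m-j)+\lambda j/2+3,$$
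which is at most $-\lambda/4$ for $j\le2\epsilon m$. So in every nonempty state,
$$\mathcal G\Psi\le-(\lambda/4)\Psi+Cm\,y^{2\epsilon m}.$$
A healthy state has $\Psi\le4y^{\epsilon m}$, an unhealthy state has $\Psi\ge y^{\epsilon m}$, and the empty state has $\Psi=4$. From a healthy start and for $s\ge m$, Dynkin's formula and Markov's inequality give
$$\Pr[\text{empty at time }m]\le e^{-cm},\qquad\Pr[\text{nonempty and unhealthy at time }s]\le e^{-cm}.\tag{5}$$

**Stars: rate of extinction.** Delete the periods in which the center is inactive. During such a period, the next event is the loss of a leaf with probability $\rho$, and the reactivation of the center with probability $\theta$. So in the remaining time, the number of active leaves is a Markov chain $J$ with these moves from state $j$:

- to $j+1$ at rate $\lambda(m-j)$, and to $j-1$ at rate $j$;
- a jump to $j-i$ at rate $\theta\rho^i$, for $0\le i<j$;
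- killing at rate $\rho^j$.

Let $J^\circ$ be the chain with only the first two moves. Its leaves are independent. With $e_s=e^{-(1+\lambda)s}$,
$$f_s(j):=\mathbb E_j\,\rho^{J^\circ_s}=\alpha_s^{\,j}\beta_s^{\,m-j},\qquad\alpha_s=1-\theta^2-\theta\rho e_s,\qquad\beta_s=1-\theta^2+\theta^2e_s .$$
A direct calculation gives $\alpha_s-\rho\beta_s=\theta(1-\theta^2)(1-e_s)$. Hence
$$\sum_{i<j}\theta\rho^if_s(j-i)\le f_s(j)\sum_{i<m}(\rho\beta_s/\alpha_s)^i\le k(s)f_s(j),\qquad k(s):=\min\{m,\,C(1+1/s)\}.$$

Set $f_s=0$ on the killed state, and put $s_0=\log m$. Since $f_s$ solves the backward equation for $J^\circ$,
$$\frac{d}{ds}\mathbb E f_{s_0-s}(J_s)\le k(s_0-s)\,\mathbb Ef_{s_0-s}(J_s).$$
Now $\int_0^{s_0}k(s)\,ds=O(\log m)$ and $f_{s_0}\le\beta_{s_0}^m\le C/\Lambda$. So from any starting state,
$$\mathbb E[\rho^{J_{s_0}};\text{ not killed}]\le m^C/\Lambda .$$
By the Markov property, the killing time of $J$ has density at most $m^C/\Lambda$ beyond $s_0$.

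This killing time is the total active time of the center, so it is at most the true extinction time. While the star is nonempty, the center is active for half of the next unit of time with conditional probability at least $c$. Thus the probability that the star is nonempty at time $m$, with the center active for less than $s_0$ in total, is at most $e^{-cm}$. Together with (5), this gives, from any healthy state and for $s\ge m$,
$$\Pr[\text{unhealthy at time }s]\le m^Cs/\Lambda+3e^{-cm}.\tag{6}$$

**Stars: conclusion.** Since $\Lambda\ge K^{C_1}$, we have $3e^{-cm}\le K^{-200}\le s/\Lambda$ for the times $s$ in (C2). So (6) implies (C2).

For (C3), a healthy star is healthy at time $s-1$ with probability at least $1/2$, by (6). With constant probability, an active leaf then activates the center, and the center receives no mark before time $s$.

Finally, start from the center alone. It has no mark in $[0,1]$ with probability $1/e$. In that case the leaves are active at time $1$ independently, each with probability $\theta(1-e_1)\ge2\epsilon$. So the star is healthy at time $1$ with constant probability, and by (6) also at time $s$. ∎
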